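# The Cost of a Change Point in Piecewise Convex Estimation of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function bounded by one is observed with standard Gaussian noise at $n$ equally spaced points, and its $\ell$-th derivative changes sign at most $k$ times. We determine the minimax mean square error, up to absolute constants, for all $k\ge0$ and $\ell\ge1$ with $k+\ell\le n$. The problem is as hard as $1+k/\ell$ unrelated $\ell$-convex problems sharing the data, so $\ell$ change points cost as much as one jump. One penalized least squares estimator attains the rate for all $k$ and $\ell$. If every derivative is restricted, the $\ell$-th to at most $k_\ell$ sign changes with $k_\ell/\ell$ nondecreasing, then the error is of order $(\log n)^2/n$ if and only if $\sum k_\ell/\ell^3<\infty$.

## §1. Introduction

A shape hypothesis involves two choices: which derivative to restrict, and how often it may change sign. Riedel [15] models an unknown function as piecewise $\ell$-convex, notes that several orders $\ell$ are plausible, and selects the number $k$ of change points with $\ell$ held fixed. We ask how the two choices trade against each other. A higher order gives more smoothness, but usually brings more change points: the $\ell$-th derivative of $1/(1+t^2)$ changes sign $\ell$ times on the line. To decide whether the exchange is worthwhile, one needs risk bounds that are sharp in both parameters.

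Let $\mathcal F^{k,\ell}$ consist of the $f\in W_{\ell,1}[0,1]$ with $|f|\le1$ for which $f^{(\ell)}(t)\prod_j(t-x_j)$ has one sign almost everywhere, for some set of at most $k$ *change points* $x_j\in(0,1)$. No norm of a derivative is prescribed. We observe $y_i=f(i/n)+\epsilon_i$, $1\le i\le n$, with independent standard normal $\epsilon_i$. We identify functions with their sampled vectors, use the Euclidean norm, and put
$$\mathcal R(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2 .$$
The minimax mean square error is $\mathcal R/n$. The letters $C,c$ denote absolute positive constants.

With $N=k+\ell\le n$ and $\Lambda=\log(en/N)$, we prove that $\mathcal R(\mathcal F^{k,\ell})$ lies between two absolute multiples of
$$D(k,\ell)=N\Big[1+\frac{\min(\ell,\Lambda)^2}{\ell}\Big(\frac nN\Big)^{1/(2\ell+1)}\Big].\tag{1.1}$$
This is exactly $N/\ell$ times the value of (1.1) for no change points and $n\ell/N$ observations. The class therefore behaves like $1+k/\ell$ separate pieces, although it has $k+1$ regions of $\ell$-convexity. In particular, the first $\ell$ change points cost only a constant factor. For $\ell\ge\Lambda^2$ the risk is of order $k+\ell$, with no logarithmic charge for the unknown locations.

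In §6 we restrict all derivatives at once. If the $\ell$-th has at most $\ell^a$ sign changes for every $\ell$, where $a\ge1$, then, with constants depending on $a$,
$$\mathcal R\asymp\begin{cases}(\log n)^2,&a<2,\\ (\log n)^2\log\log n,&a=2,\\ (\log n)^a,&a>2.\end{cases}\tag{1.2}$$
The best single order gives only $(\log n)^{a+1}$.

For fixed $k$ and $\ell$, the rate $n^{-2\ell/(2\ell+1)}$ goes back to Mammen [11], under a bound on a derivative. Finer results are known for piecewise monotone functions [12] and for S-shaped functions [5]. Without change points, the metric entropy is of order $\varepsilon^{-1/\ell}$ for $\ell$-monotone functions of fixed order [7], and of order $|\log\varepsilon|^3$ for completely monotone functions [6]. We know of no earlier risk bound that is sharp jointly in $k$ and $\ell$. We do not address sharp constants or computation.

## §2. Derivative bounds

In this section $f\in\mathcal F^{k,\ell}$ is fixed, and $k$ is its actual number of change points. We use the coordinate $u=1/t-1$. Let $\mu$ be the image on $(0,\infty)$ of the signed measure $t^\ell(1-t)^\ell f^{(\ell)}(t)\,dt/\ell!$. Let $a_1,\dots,a_k$ be the images of the change points, and put
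$$B(u)=\prod_j\frac{u-a_j}{u+a_j}.$$

**Lemma 1.** *If $\chi$ is rational and bounded on $\operatorname{Re}u>0$, then $|\int\chi\,d\mu|\le2\sup_{\operatorname{Re}u>0}|\chi|$. In particular, $\int|B|\,|d\mu|\le2$.*

**Proof:** The function $\varphi(z)=z^\ell(1-z)^\ell\chi(1/z-1)$ is analytic on the closed disc with diameter $[0,1]$, and vanishes to order $\ell$ at $0$ and $1$. Integration by parts gives $|\int\chi\,d\mu|\le\int_0^1|\varphi^{(\ell)}|\,dt/\ell!$. On the boundary circle, which has length $\pi$, we have $|z(1-z)|=|\operatorname{Im}z|$. Cauchy's formula bounds the last integral by
$$\frac{\sup|\chi|}{2\pi}\oint\int_{-\infty}^\infty\frac{|\operatorname{Im}z|^\ell}{|z-t|^{\ell+1}}\,dt\,|dz|\le\frac\pi2\sup|\chi| .$$
Finally, $|B|\le1$ on the half-plane, and $B\,d\mu$ has one sign. ∎

Testing against a function with the same sign changes is a classical device, and Newman [13] used products like $B$ in rational approximation. What matters here is that the constant depends on neither $k$ nor $\ell$. A change point puts a simple zero in the weight, while an endpoint puts in a zero of order $\ell$. This is the source of the ratio $k/\ell$.

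We now localize Lemma 1. The measure $\omega=|B||\mu|+\sum_j\delta_{a_j}$ has mass at most $k+2$. For $0<h\le v/4$, put
$$\nu(v)=\sum_j\min\Big(\frac{a_j}v,\frac v{a_j}\Big),\qquad q(v,h)=\prod_j\min\Big(1,\frac{h+|v-a_j|}v\Big).$$
We say that $\chi$ has *size* $Q$ to order $s$ on $[v-h,v+h]$ if $|\chi^{(r)}|\le Q\,r!\,h^{-r}$ there for $0\le r\le s$. Sizes multiply, up to a factor $s+1$. An analytic function bounded by $Q$ on $|u-v|\le2h$ has size $Q$.

The *$s$-step* on $[\alpha,\beta]$ is $0$ to the left, $1$ to the right, and the normalized primitive of $[(u-\alpha)(\beta-u)]^s$ in between. It is of class $C^s$. By Cauchy's estimates, it has size $C^{s+1}$ to order $s$ if $\beta-\alpha\ge h/2$.

**Lemma 2.** *Let $\kappa$ be the number of $a_j$ with $|a_j-v|<3h$. Let $\chi$ vanish outside $[v-h,v+h]$ and have size $1$ to order $\kappa$, with $\chi\in C^\kappa(0,\infty)$ if $\kappa\ge1$. Then*
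$$\Big|\int\chi\,d\mu\Big|\le e^{C\nu(v)}\,\frac{\omega([v-3h,v+3h])}{q(v,h)}.$$

**Proof:** Lemma 1 is invariant under dilations of $u$, so we may take $v=1$. Let $a_1,\dots,a_\kappa$ be the nearby points. They lie in $(1/4,7/4)$, so $\kappa\le4\nu$. Put $G=B/\prod_{j\le\kappa}(u-a_j)$.

Let $|u-1|\le2h$. Then $|u+a_j|\le4$ for $j\le\kappa$. For $j>\kappa$,
$$\Big|\frac{u+a_j}{u-a_j}\Big|\le\frac{\exp(C\min(a_j,1/a_j))}{\min(1,h+|1-a_j|)}.$$
For $a_j\in[1/4,4]$ this follows from $|u-a_j|\ge(h+|1-a_j|)/4$. For the other $a_j$ it follows from $1/2\le|u|\le3/2$. The first $\kappa$ factors of $q$ are at most $4h$. Hence $|1/G|\le Qh^\kappa$ on this disc, where $Q=e^{C\nu}/q$.

If $\kappa=0$, then $|\chi|\le Q|B|$ and we are done. Otherwise let $g=\chi/G$, extended by zero. Then $|g^{(r)}|/r!\le(\kappa+1)Q$ for $r\le\kappa$, and the same bound holds for its divided differences of these orders. Newton's interpolation formula gives
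$$\chi(u)=\sum_{r<\kappa}g[a_1,\dots,a_{r+1}]\,G(u)\prod_{j\le r}(u-a_j)+g[a_1,\dots,a_\kappa,u]\,B(u).$$
Each $G\prod_{j\le r}(u-a_j)$ is bounded by $4^\kappa$ on the right half-plane. Lemma 1 therefore yields $|\int\chi\,d\mu|\le2(\kappa+1)(\kappa4^\kappa+1)Q$. This suffices, since $1\le\kappa\le4\nu$ and $\omega([1-3h,1+3h])\ge1$. ∎

For a bounded $\eta$ with compact support in $(0,\infty)$, define
$$f_\eta(x)=(-1)^\ell\!\int_0^1\frac{(t-x)_+^{\ell-1}}{(\ell-1)!}\,\eta(1/t-1)f^{(\ell)}(t)\,dt=(-1)^\ell\!\int K_xW\eta\,d\mu,\tag{2.1}$$
where
$$K_x(u)=(1-x-xu)_+^{\ell-1},\qquad W(u)=\ell(1+u)(1+1/u)^\ell .$$
On an interval where $\eta(1/x-1)=1$, the difference $f-f_\eta$ is a polynomial of degree less than $\ell$. For an interval $I$, let $e(I)$ be the uniform distance from $f$ to such polynomials on $\{x:1/x-1\in I\}$.

**Lemma 3.** *Let $k\le\ell/8$, and let $I$ have center $v\in[1,3]$ and length $h\le1/4$. Then*
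$$e(I)\le C^\ell h^{\ell-1}\,\omega([v-3h,v+3h])/q(v,h).$$
*Consequently $e(I)\le C^\ell h^{\ell-1-k}$.*

**Proof:** Let $\eta$ be a difference of two $k$-steps, equal to $1$ on $I$ and to $0$ outside $[v-h,v+h]$. If $u_x=1/x-1\in I$, then $K_x(u)=x^{\ell-1}(u_x-u)_+^{\ell-1}$ has size $(3h)^{\ell-1}$ to order $k$. It is of class $C^k$ when $k\ge1$. The functions $W$ and $\eta$ have size $C^\ell$, and $\nu\le k$. Apply Lemma 2 to (2.1). The second bound follows from $q\ge(h/3)^k$. ∎

## §3. Approximation by few subspaces

We call a set of vectors *$(d,\delta)$-reducible* if there are at most $e^d$ linear subspaces, each of dimension at most $d$, such that every vector in the set is within $\delta$ of one of them. When the design is split into groups, the values of $d$ add, and so do those of $\delta^2$. We will use the fact that at most $2^s$ finite sequences of positive integers have sum at most $s$.

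**Lemma 4.** *Let $f$ be as in §2 with $k\le\ell/8$, and cut $[1,3]$ into $T\ge8$ equal cells. There are positive integers $p_i$ with $\sum p_i\le CT$ such that, when the $i$-th cell is cut into $p_i$ equal intervals $I$,*
$$\sum_I|I|\,e(I)^2\le(C/T)^{2\ell}.$$

**Proof:** Let $H=2/T$, and let $w_i$ be the center of cell $i$. Let $(k+2)m_i$ be the $\omega$-mass of this cell enlarged by $3H$ on each side, so that $\sum m_i\le8$. Put
$$q_i=\prod_j\min(1,H+|w_i-a_j|),\qquad p_i=\lceil Tm_i+q_i^{-2/\ell}\rceil .$$
If $k\ge1$, the arithmetic-geometric mean inequality gives
$$q_i^{-2/\ell}\le q_i^{-1/(4k)}\le\frac1k\sum_j\min(1,H+|w_i-a_j|)^{-1/4}.$$
The right side sums over $i$ to at most $CT$. If $k=0$, then $q_i=1$. In both cases $\sum p_i\le CT$. Also $p_i^{2\ell-1-2k}\ge Tm_iq_i^{-2}$, since the exponent is at least $\ell+1$ when $k\ge1$.

For an interval of cell $i$, with center $v$ and length $h=H/p_i$, we have $q(v,h)\ge(6p_i)^{-k}q_i$. The masses $\omega([v-3h,v+3h])$ of these intervals sum to at most $7(k+2)m_i$. By Lemma 3, the cell contributes at most
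$$C^\ell(Tp_i)^{1-2\ell}p_i^{2k}q_i^{-2}m_i^2\le C^\ell T^{-2\ell}m_i .$$
Summing over $i$ completes the proof. ∎

Put $d(\ell,L)=\ell+\min(\ell,L)^2e^{L/\ell}$, and note that $d(\ell,L)\ge\max(\ell,L)$.

**Theorem 1.** *For $N\le n$ and $L\ge\Lambda/3$, the class $\mathcal F^{k,\ell}$ is $\big(C(N/\ell)\,d(\ell,L),\ C\sqrt n\,e^{-L}\big)$-reducible.*

**Proof:** Let $A\ge8$ be an absolute constant, to be fixed below. We first show that if $k\le\ell/A$, then the class sampled at $i/M$, $0\le i\le M$, is $(Cd(\ell,L),C\sqrt Me^{-L})$-reducible for every $L>0$.

Since $d(\ell,\sqrt\ell)\le4\ell$, we may assume $L\ge\sqrt\ell$. Then $\ell\le e^L$. The two endpoints require two dimensions. On $0<x\le e^{-2L}$ we approximate $f$ by zero, with squared error at most $Me^{-2L}$. By symmetry, it remains to treat $(e^{-2L},1/2]$.

*Octaves.* This range is covered by the octaves $(2^{-j-2},2^{-j-1}]$, $0\le j\le3L$. On octave $j$, apply Lemma 4 to $f(2^{-j}x)$ with
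$$T_j=8+\lceil C_1e^{L/\ell}2^{-j/(4\ell)}\rceil .$$
Each $I$ corresponds to an $x$-interval of length at most $2^{-j}|I|$. If this interval contains only one design point, we fit that point exactly. Otherwise it contains at most $2M2^{-j}|I|$ design points. For large $C_1$, the squared error on the octave is thus at most $2M2^{-j/2}e^{-2L}$. We have used at most $2^{CT_j}$ spaces of piecewise polynomials, each of dimension at most $C\ell T_j$.

Now $\sum_jT_j\le C(L+\ell e^{L/\ell})\le C\ell e^{L/\ell}$. This proves the claim when $L>\ell/A$.

*High orders.* Let $L\le\ell/A$. We use the preceding construction only on the boundedly many octaves that meet $[1/(1+2A),1/2]$, at a cost of $C\ell$. The remaining $x$ satisfy $2A\le1/x-1\le e^{2L}$.

Let $v_j=(5/4)^j$ and $\nu_j=\nu(v_j)$. Then $\sum_j\nu_j\le10k$, and neighboring $\nu_j$ differ by a factor of at most $5/4$. Let $\sigma_j$ be the $\lceil5\nu_j\rceil$-step on $[v_{j-1},v_j]$, and put $\eta_j=\sigma_j-\sigma_{j+1}$. Retain the at most $CL$ indices with $A\le v_j\le2e^{2L}$. These $\eta_j$ sum to $1$ on $[2A,e^{2L}]$. Hence, for the remaining $x$, $f$ is $\sum f_{\eta_j}$ plus one polynomial of degree less than $\ell$.

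We apply Lemma 2 with $v=v_j$ and $h=v_j/4$. Here $\kappa\le4\nu_j$ and $q\ge4^{-\kappa}$. To order $\kappa$, the function $\eta_j$ has size $Ce^{C\nu_j}$, and $W$ has size $6\exp(3L+2\ell/v_j)$. For $r\le\ell-2$,
$$\frac{|K_x^{(r)}(u)|}{r!}\le u^{-r}\binom{\ell-1}r(xu)^r(1-xu)_+^{\ell-1-r}\le u^{-r}.$$
Subtract from $K_x$ its Taylor polynomial of degree $r-1$ at $v_j$. Since $u\ge3h$ on our interval, the $s$-th derivative of the remainder, for $s\le r$, is at most $s!\binom rs3^{-r}h^{-s}$. The remainder therefore has size $(2/3)^r$.

Provided $\kappa\le r\le\ell-2$, replacing $K_x$ by this Taylor polynomial in (2.1) changes $f_{\eta_j}(x)$ by at most
$$\exp\big(C(L+\nu_j+\ell/v_j)\big)(2/3)^r,$$
where $C$ does not depend on $A$. Choose $r=r_j=\lceil C_2(L+\nu_j+\ell/v_j)\rceil$, with $C_2\ge4$ so large that this bound is at most $e^{-2L}$. Then fix $A$ so large that $r_j\le\ell-2$. This is possible because $1$, $L$, $\nu_j$ and $\ell/v_j$ are all at most $\ell/A$.

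Thus $f$ is uniformly within $Ce^{-L}$ of the space spanned by the polynomials of degree less than $\ell$ and the functions $x\mapsto K_x^{(s)}(v_j)$, $s<r_j$. This space depends on $f$ only through the sequence $(r_j)$, and
$$\sum_jr_j\le C(L^2+k+\ell)\le Cd(\ell,L).$$
This proves the claim.

*General $k$.* Working from the left, split the design into maximal runs whose convex hulls contain at most $\ell/A$ change points in their interiors. There are at most $J=AN/\ell$ runs. Apply the claim to each run after rescaling; a run of one point needs one dimension. The number of possible splittings is at most
$$\sum_{j\le J}\binom nj\le(n/N)^J(1+N/n)^n\le e^{J\Lambda+N}\le e^{CJd(\ell,L)}.\qquad∎$$

Lemma 4 is a variant of the adaptive partitions of Birman and Solomyak [2]. Geometric knots with variable degree appear in [4]. Here the multiplicity of a knot rises with the number of nearby change points, so that each change point adds only a bounded number of dimensions.

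## §4. Model selection

We now select $k$ and $\ell$ together. Let $\hat f$ minimize
$$\|y-g\|^2+C_0D(k,\ell)\tag{4.1}$$
over all $k+\ell\le n$ and all $g$ in the closure of $\mathcal F^{k,\ell}$ in $\mathbb R^n$. These closures are compact.

**Theorem 2.** *If $C_0$ exceeds an absolute constant, then for every $f$,*
$$\mathbf E\|\hat f-f\|^2\le\min_{k+\ell\le n}\big\{3\operatorname{dist}(f,\mathcal F^{k,\ell})^2+8C_0D(k,\ell)\big\}.$$
*If $f\in\mathcal F^{k,\ell}$, least squares over the closure of that one class has risk at most $CD(k,\ell)$.*

**Proof:** Fix a class, and write $D=D(k,\ell)$. Apply Theorem 1 with $L=\ell\Lambda/(2\ell+1)+i$, for $i=0,1,\dots$. We have
$$ne^{-2L}\le N(n/N)^{1/(2\ell+1)}e^{-2i}\le2De^{-2i},\qquad(N/\ell)\,d(\ell,L)\le C4^iD .$$
Hence each $g$ in the closure has approximants $g_i$ with $\|g-g_i\|\le C\sqrt De^{-i}$. The increment $g_{i+1}-g_i$ lies in one of $\exp(C4^iD)$ fixed spaces of dimension at most $C4^iD$. The same holds for $g_0-f$, with $i=0$.

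The projection of $\epsilon$ on a space of dimension $d$ has squared norm above $4(d+x)$ with probability at most $e^{-x}$. Also $\sum_{k,\ell}e^{-D(k,\ell)}\le1$. By a union bound, with probability at least $1-e^{-x}$, all projections at level $i$ have squared norm at most $C4^i(D+x)$, simultaneously for all levels and classes. Since $\sum(2/e)^i<\infty$, on this event every $g$ in every class satisfies
$$|\langle\epsilon,g-f\rangle|\le C\sqrt{D+x}\,\big(\|g-f\|+\sqrt D\big)\le\tfrac14\|g-f\|^2+C_3(D+x).$$
Compare (4.1) at $\hat f$ and at $g$. If $C_0\ge2C_3$, we obtain
$$\|\hat f-f\|^2\le3\|g-f\|^2+4C_0(D+x).$$
Integration over $x$ gives the first assertion. The same argument for one class gives the second. ∎

This is the Gaussian model selection argument of Birgé and Massart [1], combined with chaining. With a single level it also shows that
$$\mathcal R(\mathcal F)\le C(d+\delta^2)\quad\text{if $\mathcal F$ is $(d,\delta)$-reducible and $d\ge1$.}\tag{4.2}$$

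## §5. Lower bounds

By Fatou's lemma, a class and its closure in $\mathbb R^n$ have the same minimax risk. Suppose that the closure contains $f_0+\Phi\theta$ for all $\theta\in[-1,1]^m$, where $\Phi$ is a matrix. The van Trees inequality [8], with prior density $\prod\cos^2(\pi\theta_i/2)$, gives
$$\mathcal R\ge\operatorname{tr}\big[\Phi^T\Phi\,(\Phi^T\Phi+\pi^2I)^{-1}\big].\tag{5.1}$$
Thus $\mathcal R\ge c\,m'$ if $\|\Phi\theta\|^2\ge|\theta|^2/32$ on a subspace of dimension $m'$.

Our perturbations are built from
$$\psi_\theta(s)=\sum_{i=1}^m\theta_iF(s-i),\qquad F(s)=\Big(\frac{\sin\pi s}{\pi s}\Big)^2 .$$
This function has exponential type $2\pi$. For $\theta\in[-1,1]^m$ it is bounded by $1$ on the real line, since $\sum_{i\in\mathbb Z}F(s-i)=1$. Call $[i-\frac18,i+\frac18]$ the $i$-th *window*. If each $s_i$ lies in window $i$, then
$$\sum_i\psi_\theta(s_i)^2\ge|\theta|^2/4\qquad(\theta\in\mathbb R^m).\tag{5.2}$$
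Indeed, the matrix $F(s_i-j)$ has diagonal entries above $0.94$, and off-diagonal entries at most $1/(49(i-j)^2)$.

We also use Bernstein's inequality in the following form [3, §11.4]. If a real entire function $\psi$ of exponential type at most $\tau$ is bounded by $1$ on the real line, then $\psi'^2+\tau^2\psi^2\le\tau^2$ there. Hence $|\psi'-j\psi|\le(\tau^2+j^2)^{1/2}$.

**Lemma 5.** *Let $S\ge1$, $\tau\ge4\pi$ and $\Pi\ge\tau\prod_{j=1}^{\ell-1}(1+\tau^2/j^2)^{1/2}$. Put $\delta=e^{-S}$, $\Gamma=\tau S^2\Pi^2e^S$ and $m=\lfloor S\tau/2\pi\rfloor-1\ge cS\tau$. Define*
$$g_\theta(x)=-\frac{\log(x+\delta)}{2S}+\frac1{2S\Pi}\,\psi_\theta\Big(\frac\tau{2\pi}\log\frac{x+\delta}\delta\Big),\qquad0\le x\le1 .$$
*For $\theta\in[-1,1]^m$ we have $|g_\theta|\le3/4$ and*
$$0\le(-1)^rg_\theta^{(r)}(x)\le(r-1)!\,(x+\delta)^{-r},\qquad1\le r\le\ell .$$
*On a uniform grid of spacing $\Delta\le1/\Gamma$ in $[0,1]$, we have $\sum(g_\theta-g_0)^2\ge|\theta|^2/(32\Delta\Gamma)$.*

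**Proof:** The bound on $|g_\theta|$ follows from $|\log(x+\delta)|\le S$. In the variable $s=\log(x+\delta)$,
$$(x+\delta)^r\partial_x^r=\partial_s(\partial_s-1)\cdots(\partial_s-r+1).$$
Applied to the first term of $g_\theta$, this gives $(-1)^r(r-1)!/(2S)$. By Bernstein's inequality, applied to the second term it gives at most $(r-1)!/(2S)$ in modulus. Each window corresponds to a subinterval of $(0,1)$ of length at least $\delta/\tau$, which contains at least $\delta/(2\tau\Delta)$ grid points. Now use (5.2). ∎

Since $\prod_{j\ge1}(1+\tau^2/j^2)=\sinh(\pi\tau)/(\pi\tau)$, the choice $\Pi=\tau e^{\pi\tau/2}$ works for all orders at once.

**Theorem 3.** *For all $k\ge0$ and $\ell\ge1$ with $k+\ell\le n$,*
$$c\,D(k,\ell)\le\mathcal R(\mathcal F^{k,\ell})\le C\,D(k,\ell).$$

**Proof:** The upper bound is Theorem 2. For the lower bound, cut $(0,1]$ into $J=1+\lfloor k/(2\ell+3)\rfloor$ equal half-open pieces. Then $N/(6\ell)\le J\le N/\ell$. After a piece is rescaled to $(0,1]$, its design spacing is $\Delta=J/n\le\min(1/\ell,e^{1-\Lambda})$.

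On each piece, place a smooth function bounded by $3/4$ whose $\ell$-th derivative has one sign. The resulting vector belongs to $\mathcal F^{k,\ell}$. To see this at a junction $z$, take an interval $(z,z+h]$ free of design points. On it use $(1-\sigma)P_1+\sigma P_2$. Here $\sigma$ is the $\ell$-step, $P_1$ is the Taylor polynomial of degree $\ell$ of the left function at $z$, and $P_2$ is that of the right function at $z+h$. The joined function is of class $C^\ell$, and is bounded by $1$ for small $h$. Its $\ell$-th derivative has degree at most $2\ell+1$ on the transition. Each junction therefore uses at most $2\ell+3$ change points.

First, on each piece and with independent parameters, use
$$\tfrac12\cos\big(\ell\arccos(2x-1)\big)+\tfrac14\psi_\theta\big(1+(x-x_1)/w\big).$$
Here $x_1$ is the first design point, $w\in[8/\ell,9/\ell]$ is a multiple of $\Delta$, and $m=\max(1,\lfloor1/w\rfloor)\ge\ell/18$. The first term has $\ell$-th derivative $4^\ell\ell!/4$. This exceeds the bound $(\pi\ell/4)^\ell/4$ for the second. The points $x_1+(i-1)w$ are design points, and the second term equals $\theta_i/4$ there. By (5.1), $\mathcal R\ge cJ\ell\ge cN$. This settles the case of bounded $\Lambda$.

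For large $\Lambda$ we use Lemma 5 on each piece, arranging that $\Gamma\le e^{\Lambda-1}$. Then $\mathcal R\ge cJS\tau$. Let $c_1$ be a small absolute constant, and choose $C_4$ with $c_1e^{C_4/3}\ge4\pi$.

If $\ell\le\Lambda/C_4$, take
$$S=\ell,\qquad\tau=c_1\ell e^{\Lambda/(2\ell+1)}\ge4\pi\ell,\qquad\Pi=(8\tau/\ell)^\ell .$$
This $\Pi$ is admissible, since it exceeds $(\sqrt2\tau)^\ell/(\ell-1)!$. Moreover $\Gamma\le(Cc_1)^{2\ell+1}e^\Lambda\le e^{\Lambda-1}$.

If $\ell>\Lambda/C_4$, take $S=\tau=\Lambda/8$ and $\Pi=\tau e^{\pi\tau/2}$. Then $\Gamma=\tau^5e^{(1+\pi)\tau}\le e^{\Lambda-1}$ for large $\Lambda$.

In both cases $S\tau\ge c\min(\ell,\Lambda)^2(n/N)^{1/(2\ell+1)}$. This gives the second term of (1.1). ∎

## §6. Change points of all orders

We now assume that $k_\ell\ge0$ and that $k_\ell/\ell$ is nondecreasing. Put $\mathcal G=\bigcap_{\ell\ge1}\mathcal F^{k_\ell,\ell}$ and $L=\log n$. Hypotheses of this kind go back to Pólya and Wiener [14], who related the growth of $k_\ell$ to analyticity. Bell-shaped functions [10] have $k_\ell=\ell$.

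**Theorem 4.** *For $n$ larger than an absolute constant, with sums over $i\ge1$,*
$$cL^2\Big(1+\sum_{2^i\le\sqrt L}\min(1,4^{-i}k_{2^i})\Big)\le\mathcal R(\mathcal G)\le CL^2\Big(1+\sum_{2^i\le L}4^{-i}k_{2^i}\Big).$$

**Proof:** *Upper bound.* Let $f\in\mathcal G$ and $\ell\ge2$. Suppose that $(x-\rho,x+\rho)\subset[0,1]$ contains at most $\ell/8$ change points of order $\ell$. Rescale this interval and apply Lemma 3 with $v=1$ and $h=8\gamma\le1/4$. It shows that $f$ is within $(C\gamma)^{\ell/2}$ of a polynomial of degree less than $\ell$ on $[x-\gamma\rho,x+\gamma\rho]$. For $\ell=2^i$ and $\gamma=\gamma_i=c\exp(-2L/2^i)$, the error is at most $1/n$.

Let $i^*$ be the largest $i$ with $2^i\le L$. Start with $Z_0=\{0,1\}$. Form $Z_i$ by adding to $Z_{i-1}$ at most $8k_{2^i}/2^i$ points, so that each complementary interval contains at most $2^i/8$ change points of order $2^i$. Put
$$\rho_i(x)=\operatorname{dist}(x,Z_i),\qquad h_0=\frac1{3n},\qquad h_i=\max(h_{i-1},\gamma_i\rho_i).$$
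At the design points of $[x,x+h_{i^*}(x)]$, the function $f$ is within $1/n$ of a polynomial of degree less than $L$. Since $h_{i^*}$ is $1$-Lipschitz, at most $1+2\int_0^1dx/h_{i^*}$ consecutive intervals of this form cover $[0,1]$.

Since $\gamma_{i^*}\ge c$, this integral is at most $CY_{i^*}$, where
$$Y_i=\int_0^1\frac{dx}{\rho_i+h_{i-1}} .$$
We have $Y_1\le2|Z_1|\log(1+3n)$. For $i\ge2$,
$$Y_i-Y_{i-1}\le\int_0^1\Big(\frac1{\rho_i+h_{i-1}}-\frac1{\rho_{i-1}+h_{i-1}}\Big)dx .$$
The integrand vanishes unless $\rho_i(x)=|x-z|$ for some $z\in Z_i\setminus Z_{i-1}$. In that case, with $b=\rho_{i-1}(z)$, we have $b/2\le\rho_{i-1}(x)\le|x-z|+b$. Hence $h_{i-1}(x)\ge\gamma_{i-1}b/2$, and $z$ contributes at most
$$2\int_0^\infty\Big(\frac1{s+\gamma_{i-1}b/2}-\frac1{s+\gamma_{i-1}b/2+b}\Big)ds=2\log\Big(1+\frac2{\gamma_{i-1}}\Big)\le CL2^{-i}.$$
So at most $P=CL(1+\sum_{i\le i^*}4^{-i}k_{2^i})$ intervals are needed. There are at most $(n+1)^P$ corresponding splittings of the design. Thus $\mathcal G$ is $(CPL,1)$-reducible, and (4.2) applies.

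*Lower bound.* Lemma 5, with $S=\tau=L/8$ and $\Pi=\tau e^{\pi\tau/2}$, gives functions with no change points of any order. Hence $\mathcal R\ge cL^2$.

For $2\le2^i\le\sqrt L$, put $J_i=\lfloor\min(2^i,k_{2^i}/2^{i+2})\rfloor$, and let $J_0=0$. These integers are nondecreasing, and $\min(1,4^{-i}k_{2^i})\le4\cdot2^{-i}(J_i+1)$. It remains to prove that $\mathcal R\ge cL^2\sum2^{-i}J_i$. We may assume that the last of them, $J\le\sqrt L$, is positive.

Cut $[0,1]$ into $J$ equal pieces, and give $J_i-J_{i-1}$ of them the label $j=2^i$. On a piece $X$ with label $j$, take a rescaled copy of $g_\theta$, with its own parameters $\theta$ and with
$$S=L/(8j),\qquad\tau=L/40,\qquad\Pi=\tau e^{\pi\tau/2}.$$
Let $G_X\in C^j(\mathbb R)$ vanish to the right of $X$, and have $(j+1)$-th derivative equal to that of the copy on $X$ and to zero elsewhere. Lemma 5 gives
$$\|G_X^{(j+1)}\|_1\le J^j(j-1)!\,e^{jS}\le L^{\sqrt L}n^{1/8}.$$
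For $r\le j$, Taylor's formula gives $|G_X^{(r)}(x)|\le\|G_X^{(j+1)}\|_1e^{1-x}$ on $\mathbb R$. For $r>j$, we have $(-1)^rG_X^{(r)}\ge0$ away from the endpoints of $X$. Therefore, for large $n$, the function
$$f_\theta(x)=\tfrac12e^{-x}+n^{-1/4}\sum_XG_X(x)$$
is bounded by $3/4$ on $[0,1]$. It also satisfies $(-1)^\ell f_\theta^{(\ell)}>0$ for every $\ell$, away from the endpoints of the pieces.

As a distribution, $f_\theta^{(\ell)}$ contains in addition combinations of derivatives of Dirac masses, of order less than $\ell$. These occur only at endpoints of pieces with label less than $\ell$. Since $k_\ell/\ell$ is nondecreasing, there are at most $k_\ell/(2\ell)$ such endpoints. Each combination is a limit of combinations of $\ell$ point masses. So $f_\theta^{(\ell)}$ is a limit of signed measures with at most $k_\ell$ sign changes.

Convolution with a Gaussian does not increase the number of sign changes [9], and neither do pointwise limits. Hence $f_\theta$ convolved with a narrow Gaussian belongs to $\mathcal G$, and $f_\theta$ lies in the closure of $\mathcal G$.

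On each piece, $f_\theta-f_0$ is the copy of $n^{-1/4}(g_\theta-g_0)$ plus a polynomial of degree at most $\sqrt L$ that depends linearly on the parameters. All these polynomials vanish on a subspace of codimension at most $2L$. For large $n$ we have $\Delta\Gamma\le\sqrt L\,n^{-3/4}\le n^{-1/2}$. On that subspace, Lemma 5 therefore gives $\|f_\theta-f_0\|^2\ge|\theta|^2/32$.

The total number of parameters is at least
$$cL^2\sum2^{-i}(J_i-J_{i-1})\ge\tfrac12cL^2\sum2^{-i}J_i .$$
This is at least a constant times $L^{3/2}$, so the codimension is negligible. Now apply (5.1). ∎

**Corollary.** *Let $k_\ell/\ell$ be nondecreasing. Then $\mathcal R(\mathcal G)\asymp(\log n)^2$ if and only if $\sum k_\ell/\ell^3<\infty$. For $k_\ell=\ell^a$ with $a\ge1$, (1.2) holds.*

**Proof:** Since $k_\ell$ is nondecreasing, the series converges if and only if $\sum4^{-i}k_{2^i}$ does. Theorem 4 then gives everything except the lower bound for $a>2$. For that bound, put
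$$\tau_i=2^{a(i-5)},\qquad\alpha_i=e^{-a2^i},\qquad i\ge5 .$$
Let $i^*$ be the largest index with $\alpha_{i^*}\ge n^{-1/4}$, so that $\tau_{i^*}\asymp L^a$. With $m=\lfloor\tau_{i^*}/2\pi\rfloor-1$, define
$$f_\theta(x)=\sum_{i=5}^{i^*}\alpha_i\cos\tau_ix+\frac{\alpha_{i^*}}8\,\psi_\theta\Big(\frac{\tau_{i^*}x}{2\pi}\Big).$$
This function is bounded by $1$. For $\ell=2^i$ and an integer $s$,
$$\frac{\alpha_{i+s}\tau_{i+s}^\ell}{\alpha_i\tau_i^\ell}=\exp\big(-a\ell\,(2^s-1-s\log2)\big)\le e^{-0.19a\ell|s|}.$$
These ratios sum over $s\ne0$ to less than $1/8$, even after multiplication by $\tau_{i+s}/\tau_i$. By Bernstein's inequality, $f_\theta^{(\ell)}$ is therefore a multiple of $\cos(\tau_ix+\phi)+r(x)$, with $|r|\le1/4$ and $|r'|\le\tau_i/4$. The same holds with $i=5$ for all $\ell\le32$, and with $i=i^*$ for all $\ell\ge2^{i^*}$, since the ratios only decrease.

Such a function is strictly monotone on each interval where the cosine has modulus at most $1/4$, and it has no zeros elsewhere. So it has at most $\tau_i+2$ zeros in $[0,1]$, and at most one if $i=5$. For $2^{i-1}<\ell\le2^i$ with $5<i\le i^*$, Rolle's theorem then bounds the number of zeros of $f_\theta^{(\ell)}$ by $\tau_i+2+\ell\le\ell^a$. Hence $f_\theta\in\mathcal G$.

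For large $n$, each window contains at least $n/\tau_{i^*}$ design points, and $n\alpha_{i^*}^2/\tau_{i^*}\to\infty$. By (5.2) and (5.1), $\mathcal R\ge cm\asymp L^a$. ∎

For comparison, (1.1) shows that $\min_\ell D(\lfloor\ell^a\rfloor,\ell)\asymp(\log n)^{a+1}$, an order attained at $\ell\asymp\log n$. For $a>1$, therefore, no single order captures the information in the whole sequence of derivatives. Letting the number of change points grow from zero to $\ell^a$ leaves the rate unchanged for every $a<2$, and the rate begins to deteriorate at $a=2$.
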